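\documentclass[journal]{IEEEtran}
\usepackage{amssymb,latexsym,amsfonts}
\usepackage[cmex10]{amsmath}
\usepackage{cite}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Least mean spacing for alias-free renewal sampling of bandpass spectra under a minimum spacing constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sampling device usually has to wait for some time $d$ after each
observation. Uniform sampling then avoids aliasing only on frequency
bands of width at most $\pi/d$. Srivastava and Sengupta showed that
renewal sampling can exceed this width by 10\%, even if the spectrum
must be identified from the covariance sequence of the sampled values
alone. We show that, in the same sense, there is no limit on the width
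once the band excludes the zero frequency: every band
$0<a\le|\lambda|\le b$ admits an alias-free renewal scheme that obeys
the constraint. What the constraint does limit is the average sampling
rate. For the class of all spectra of real processes confined to the
band, we prove that the infimum of the mean spacings of such schemes is
asymptotic to $d/\sin\{\pi a/(a+b)\}$ as $d(a+b)\to\infty$, uniformly in
the ratio $b/a$. The lower and upper bounds are explicit and hold for
every band. The lower bound comes from a Green identity for the
characteristic function of the spacing, and the matching schemes are
built from spherical harmonics.
\end{abstract}

\section{Introduction}\label{S1}
The spectrum of a continuous time stationary process can be estimated
from samples only if the samples identify it. Uniform sampling folds
the frequency axis, and so it identifies the spectrum only within a
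band that is narrow in relation to the sampling rate. For a real
process with spectrum confined to $a\le|\lambda|\le b$, sampling at
spacing $h$ requires $b-a\le\pi/h$, wherever the band is located
\cite{VSW}.

Random sampling was proposed as a remedy by Shapiro and Silverman
\cite{SS}. They called a scheme alias-free if the covariance sequence
of the sampled values determines the spectrum, and they showed that
Poisson sampling has this property at every average rate. Beutler
\cite{Beutler} developed the notion for restricted classes of spectra.
Masry \cite{Masry} introduced a less demanding notion, under which the
sampling times may be used along with the sampled values.

Poisson sampling occasionally calls for two observations in very quick
succession. Srivastava and Sengupta \cite{SrSe} asked what remains of
the theory if successive observations must be at least $d$ apart. They
proved that no point process scheme is then alias-free for all spectra,
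under either notion. For bandlimited spectra the two notions differ.
Under Masry's notion, suitable renewal schemes work for every finite
band \cite[Theorem~5]{SrSe}, and the same authors later supplied an
estimator \cite{SrSe13}. Under the notion of Shapiro and Silverman,
natural choices such as the shifted exponential distribution fail even
on the Nyquist band $[-\pi/d,\pi/d]$. However, a two-point distribution
with mean $1.352d$ is alias-free on $[-1.1\pi/d,1.1\pi/d]$
\cite[Theorem~4]{SrSe}. We know of no published improvement of this
example.

The example trades some of the average sampling rate for a little
bandwidth, and one may ask how far this trade can go. In this paper we
answer the question for bandpass spectra, in the limit of high
frequencies. It turns out that a band of any width can be served, and
that the cost is governed by the ratio of the band edges. The least
mean spacing is
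$$\frac{d}{\sin\{\pi a/(a+b)\}}\,\{1+o(1)\}\quad\mbox{as }d(a+b)\to\infty.$$
For instance, the mean spacing $1.352d$ suffices for the band
$[a,2.7a]$ whenever $a$ is large enough. For large $a$, no renewal
scheme with that mean spacing is alias-free on $[a,2.8a]$.

Section~\ref{S2} gives the assumptions and the definition of alias-free
sampling. In Section~\ref{S3}, we present an explicit alias-free scheme
for each band, a lower bound on the mean spacing of all alias-free
renewal schemes, and schemes that attain this bound asymptotically.
Section~\ref{S4} contains some numerical values, and Section~\ref{S5}
discusses the scope of the results. The proofs are collected in the
appendix.

\section{Alias-free Renewal Sampling}\label{S2}
Let $X$ be a real, zero mean, wide sense stationary process on the real
line, continuous in mean square. Its spectrum is the finite symmetric
measure $\Phi$ for which
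$$E[X(s+t)X(s)]=\int e^{i\lambda t}\,\Phi(d\lambda).$$
Every finite symmetric nonnegative measure arises in this way. The
process is observed at times $\tau=\{t_n\}$, about which we assume the
following.

\bigskip
{Assumption \bf A1.} The times $\tau$ and the process $X$ are
independent.

{Assumption \bf A2.} The spacings $t_{n+1}-t_n$ are independent copies
of a random variable $T$ with finite mean $m$.

{Assumption \bf A3.} For a given $d>0$, we have $P(T\ge d)=1$.

\bigskip
A scheme satisfying these assumptions will be called {\it admissible}.
Its average sampling rate is $1/m$. If $f(\lambda)=E[e^{i\lambda T}]$,
then the sampled values have the covariance sequence
\begin{equation}\label{rn}
r(n)=E[X(t_{k+n})X(t_k)]=\int f(\lambda)^n\,\Phi(d\lambda),\quad n\ge0.
\end{equation}
The following definition is that of \cite{SS,Beutler}, and is
Definition~1 of \cite{SrSe}.

\bigskip\noindent
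{\bf Definition 1.} A scheme is alias-free for a class $\mathbb S$ of
spectra if the map $\Phi\mapsto\{r(n)\}_{n\ge0}$ is one-to-one on
$\mathbb S$.

\bigskip
For $0<a<b<\infty$, let $\mathbb S(a,b)$ be the class of all spectra
supported on $[-b,-a]\cup[a,b]$. As in \cite[Theorems~3 and~4]{SrSe},
these spectra need not have densities. We write $m^*(a,b)$ for the
infimum of $m$ over the admissible schemes that are alias-free for
$\mathbb S(a,b)$, and we put
\begin{equation}\label{theta}
\theta=\frac{\pi a}{a+b}\in\Bigl(0,\frac\pi2\Bigr).
\end{equation}

Theorem~3 of \cite{SrSe} links Definition~1, through polynomial
approximation, to the condition that the curve traced by $f$ does not
divide the plane. We use this idea to verify that our schemes are
alias-free. It cannot supply a lower bound, because the condition is
not necessary when spectra are symmetric. Indeed, uniform sampling at
spacing $d$ is alias-free for real processes on $[-\pi/d,\pi/d]$,
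although $f$ traces the whole unit circle. Our lower bound is therefore
derived directly from Definition~1.

\section{Bandpass Sampling under Constraint}\label{S3}

\subsection{Bands of arbitrary width}
We first show that $m^*(a,b)$ is always finite. Take $h=\pi/(2b)$ and
$s_n=(n+\frac12)h$. Choose an even integer $N\ge2$ with $Nh\ge d$, and
define
\begin{equation}\label{g}
g(t)=\left\{\frac1t\sin\frac{at}{2N+2}\right\}^{2N+2}\;
\prod_{k=1}^{N-1}(t^2-s_k^2).
\end{equation}

\bigskip\noindent
{\bf Theorem 1.} Let $d>0$ and $0<a<b$. The distribution given by
$$P(T=s_n)\propto s_n\,g(s_n),\qquad n\ge N,$$
defines an admissible scheme that is alias-free for $\mathbb S(a,b)$.
For some constant $c>0$, its characteristic function satisfies
\begin{equation}\label{mimic}
\Im f(\lambda)=c\,\sin\frac{\pi\lambda}{4b},\qquad a\le\lambda\le b.
\end{equation}

\bigskip
Equation (\ref{mimic}) shows how the scheme works. On the band,
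$\Im f$ is proportional to the corresponding function for uniform
sampling at the spacing $\pi/(4b)$, which may be far below $d$. The
two functions differ on the interval $(-a,a)$, but the process has no
power there.

\subsection{A lower bound on the mean spacing}
The next theorem gives the price of excluding only a small interval of
low frequencies. It places no restriction on the form of the spacing
distribution.

\bigskip\noindent
{\bf Theorem 2.} Let $0<a<b$, and consider an admissible scheme with
\begin{equation}\label{low}
m\sin\theta<d-\frac{8\pi\cos\theta}{a+b}.
\end{equation}
Then $\mathbb S(a,b)$ contains two different spectra, each of which
gives $r(0)=1$ and $r(n)=0$ for all $n\ge1$. In particular, the scheme
is not alias-free for $\mathbb S(a,b)$.

\bigskip
Thus a renewal scheme that samples too {\it fast} on average makes two
different bandpass processes look like the same white noise.

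The proof has two parts. If at most one spectrum of unit mass gives
white samples, then $f$ cannot wind repeatedly around the origin on
$[a,b]$. This is a bandlimited counterpart of the argument of
\cite{SS} that produces aliases from a value taken twice by $f$ in the
upper half-plane. On the other hand, the delay $d$ tends to make $f$
wind. We measure the cost of cancelling this winding through a Green
identity of Carleman's type \cite{Levin}. The sharp constant comes from
combining the classical ridge inequality $|f(x+iy)|\le f(iy)$
\cite{Lukacs} with a harmonic weight adapted to the half-strip
$0<x<a+b$, $y>0$.

Theorem~2 also shows that the condition $a>0$ is essential in
Theorem~1. An admissible scheme that is alias-free for all spectra on
$[-b,b]$ is alias-free for every $\mathbb S(a,b)$, and letting $a\to0$
gives $b\le8\pi/d$. We have not tried to optimize the constant $8\pi$.

\subsection{Attainment of the bound}
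\noindent
{\bf Theorem 3.} Let $d>0$ and $0<a<b$. There is an admissible scheme,
with only finitely many possible spacings, that is alias-free for
$\mathbb S(a,b)$ and satisfies
\begin{equation}\label{up}
m\sin\theta\le d\left[1+\frac{11}{\{d(a+b)\}^{2/3}}\right]^{3/2}.
\end{equation}

\bigskip
The main step is to find a distribution on $[d,\infty)$, with nearly
the least possible mean, whose characteristic function is real on
$[a,b]$. We take a function on the unit sphere that has azimuthal order
$N$ and is supported on a polar cap of radius $\theta$. Its energies in
the spherical harmonics of degrees $n=0,1,\ldots$ serve as the
probabilities of the spacings $2\pi(n+\frac12)/(a+b)$. Degrees below
$N$ are absent, which enforces the minimum spacing. The size of the cap
makes $f$ real on the band. If the function is concentrated near the
rim of the cap, the mean degree is close to $N/\sin\theta$. This use of
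the addition theorem for Legendre polynomials as a source of positive
coefficients was suggested by Weinstein's proof of the Bieberbach
conjecture \cite{Weinstein}.

Theorems~2 and~3 together give our main conclusion.

\bigskip\noindent
{\bf Theorem 4.} Let $0<a<b$ and $L=d(a+b)$. Then
\begin{equation}\label{main}
1-\frac{8\pi}{L}\ \le\ \frac{m^*(a,b)\sin\theta}{d}\ \le\
\left(1+\frac{11}{L^{2/3}}\right)^{3/2}.
\end{equation}
Further, fix $\bar m>d$ and $q>1$, and let
$$q_0=\frac{\pi}{\arcsin(d/\bar m)}-1 .$$
If $q<q_0$, then for every sufficiently large $a$ some admissible
scheme with $m\le\bar m$ is alias-free for $\mathbb S(a,qa)$. If
$q>q_0$, then for every sufficiently large $a$ there is no such scheme.

\section{Numerical Illustration}\label{S4}
The table below gives the limit of $m^*(a,qa)/d$ as $a\to\infty$.
\begin{center}
\begin{tabular}{c|cccccc}
$q$&1.5&2&3&5&10&100\\\hline
limit&1.05&1.15&1.41&2&3.55&32.2
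\end{tabular}
\end{center}
An octave at high frequencies therefore costs about 15\% in mean
spacing. For large $q$ the limit is close to $q/\pi$. The mean spacing
$1.352d$ of the example in \cite{SrSe} corresponds to $q_0\approx2.77$.

The two bounds in (\ref{main}) are approximately $0.97$ and $1.17$ at
$L=10^3$, and $0.997$ and $1.036$ at $L=10^4$. As a specific case, take
$a=1000/d$ and $b=2000/d$. This band is more than 300 times as wide as
any band that uniform sampling can serve under Assumption {\bf A3}.
Theorems~2 and~3 give
$$1.149\,d\le m^*(a,b)\le1.248\,d.$$

\section{Concluding Remarks}\label{S5}
In the absence of a spacing constraint, renewal sampling can be
alias-free at any average rate. Under the constraint, every bounded
band that excludes the zero frequency can still be served. At high
frequencies, the supremum of the alias-free average rates is
asymptotically the fraction $\sin\{\pi a/(a+b)\}$ of the peak rate
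$1/d$ of the device.

The schemes constructed here depend on the band. The lower bound
concerns renewal schemes, Definition~1 and the full class
$\mathbb S(a,b)$. It does not apply if the spacings are dependent or if
the sampling times are used, as they are under Masry's notion. The two
spectra in Theorem~2 may contain spectral lines, although the proof
shows that they can be taken free of lines when $f$ has no zero on the
band.

Our results concern identifiability. The imaginary part of $f$ can be
very small on the band, and we make no claim about the sample size
needed for estimation. The exact order of the correction term in
(\ref{main}) also remains open.

\appendix\setcounter{section}{1}\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The two constructions rest on the following lemmas. The first follows
the approximation argument of \cite[Theorem~3]{SrSe}, and the second is
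a form of Poisson summation.

\bigskip\noindent
{\bf Lemma 1.} If $\Im f$ is positive and strictly increasing on
$[a,b]$, then the scheme is alias-free for $\mathbb S(a,b)$.

\medskip\noindent
{\bf Proof.} Let $I=[-b,-a]\cup[a,b]$ and $\Omega=f(I)$. Since $\Im f$
is odd, it is one-to-one on $I$. Hence $f$ is a homeomorphism of $I$
onto $\Omega$, and $\Omega$ meets each horizontal line at most once.
So $\Omega$ has empty interior. Its complement is connected, because
from each point outside $\Omega$ one of the two horizontal rays misses
$\Omega$. By Lavrentiev's theorem (see \cite[Theorem~20.5]{Rudin}),
every continuous function on such a compact set is a uniform limit of
polynomials. The powers $f^n$, $n\ge0$, therefore span a dense subspace
of $C(I)$, and (\ref{rn}) determines $\Phi$.\hfill$\Box$

\bigskip\noindent
{\bf Lemma 2.} Let $0<a<\pi/h$ and $s_n=(n+\frac12)h$. Let
$g(t)=\int\cos(t\lambda)\,\kappa(d\lambda)$, where $\kappa$ is a finite
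signed measure on $[-a,a]$, and suppose that
$\sum_{n\ge0}s_n|g(s_n)|<\infty$. Then
$$\sum_{n\ge0}s_n\,g(s_n)\sin(\lambda s_n)=0,\qquad
a\le\lambda\le\frac{2\pi}h-a.$$

\medskip\noindent
{\bf Proof.} We may take $\kappa$ to be symmetric. The function
$$k(\lambda)=\frac h\pi\sum_{n\ge0}g(s_n)\cos(\lambda s_n)
=\frac h{2\pi}\sum_{n\in\mathbb Z}g(s_n)e^{i\lambda s_n}$$
is continuously differentiable. On $[-\pi/h,\pi/h)$, all Fourier
coefficients of the measure
$e^{-i\lambda h/2}\{k(\lambda)d\lambda-\kappa(d\lambda)\}$ vanish, so
this measure is zero. Thus $k=0$ on $[a,\pi/h]$. Since
$k(2\pi/h-\lambda)=-k(\lambda)$, we have $k=0$ on $[a,2\pi/h-a]$.
Termwise differentiation gives the result.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 1.} The function (\ref{g}) is even and entire of
exponential type $a$. On the real line it is real and $O(t^{-4})$. By
the Paley--Wiener theorem it satisfies the hypotheses of Lemma~2.

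We have $g(s_n)=0$ for $1\le n<N$ and $g(s_n)\ge0$ for $n\ge N$. Also
$g(s_0)<0$, because $N-1$ is odd and $0<as_0/(2N+2)<\pi$. Since
$2\pi/h-a>b$, Lemma~2 gives
$$\sum_{n\ge N}s_n\,g(s_n)\sin(\lambda s_n)=s_0|g(s_0)|\sin(\lambda s_0)$$
for $a\le\lambda\le b$, where $s_0=\pi/(4b)$. In particular the weights
on the left are not all zero. They are $O(n^{-3})$, so after
normalization they define a distribution with finite mean. It is
supported on $[d,\infty)$, as $s_N>d$. This proves admissibility and
(\ref{mimic}), and Lemma~1 completes the proof.\hfill$\Box$

\bigskip
For the lower bound, call a spectrum {\it white} if it gives $r(0)=1$
and $r(n)=0$ for all $n\ge1$.

\bigskip\noindent
{\bf Lemma 3.} Suppose that $\mathbb S(a,b)$ contains at most one white
spectrum. Then there is a point $x_0\in[a,b]$ such that, on each of
$[a,x_0)$ and $(x_0,b]$, the function $f$ has no zero and has a
continuous argument with values in an interval of length $2\pi$.

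\medskip\noindent
{\bf Proof.} There are two ways to obtain a white spectrum.

(i) If $f(\lambda_0)=0$, then the measure with mass $\frac12$ at each of
$\pm\lambda_0$ is white.

(ii) Suppose that $f$ has no zero on $[\lambda_1,\lambda_2]\subset[a,b]$,
and that $f(\lambda_1)$ and $f(\lambda_2)$ are real with opposite
signs. We claim that
$J=[-\lambda_2,-\lambda_1]\cup[\lambda_1,\lambda_2]$ carries a white
spectrum without atoms.

Along $[\lambda_1,\lambda_2]$ the argument of $f$ changes by $j\pi$,
with $j$ odd. Follow this path by its complex conjugate, traversed
backwards. The result is a closed curve in $f(J)$ with winding number
$j$ about the origin. So the origin lies in a bounded component $U$ of
$\mathbb C\setminus f(J)$. Let $\nu$ be the harmonic measure of $U$ at
the origin \cite[Section~4.3]{Ransford}. It is a probability measure on
$\partial U\subset f(J)$, it has no atoms, and $\int z^n\,\nu(dz)=0$ for
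$n\ge1$. Transfer $\nu$ to $J$ by the one-to-one Borel map
$z\mapsto\min\{\lambda\in J:f(\lambda)=z\}$. The resulting measure has
no atoms and annihilates $f^n$ for $n\ge1$. So does its reflection,
because $f(-\lambda)=\overline{f(\lambda)}$. The average of the two
proves the claim.

If $f$ has a zero $x_0\in[a,b]$, then (i) accounts for the only white
spectrum. Hence $f$ has no other zero in $[a,b]$, and by (ii) it cannot
take real values of both signs on the same side of $x_0$.

If $f$ has no zero in $[a,b]$, then it cannot take real values of
alternating signs at three points $\lambda_1<\lambda_2<\lambda_3$.
Otherwise (ii), applied to $[\lambda_1,\lambda_2]$ and
$[\lambda_2,\lambda_3]$, would give two different white spectra. So
some $x_0\in[a,b]$ separates the points where $f$ is positive from
those where it is negative.

In both cases $f$ omits one of the rays $(-\infty,0]$ and $[0,\infty)$
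on each side of $x_0$. The assertion follows.\hfill$\Box$

\bigskip
We next construct the harmonic weight. Suppose that $a+b=\pi$, and let
$\sigma=\sin a$. For $z=x+iy$, put
\begin{equation}\label{AH}
A(z)=\sqrt{1-\frac{\sigma^2}{\sin^2z}},\quad
H(z)=\Re\{(\pi-z)A(z)\},
\end{equation}
with the principal square root. Let $S$ be the closed half-strip
$0\le x\le\pi$, $y\ge0$.

\bigskip\noindent
{\bf Lemma 4.} The function $H$ has the following properties.
\begin{enumerate}
\item[(a)] It is harmonic for $y>0$ and across $(a,b)$, and
$\partial_yH=0$ on $(a,b)$.
\item[(b)] It extends continuously to $S\setminus\{0\}$ and is
nonnegative there. It vanishes on $(0,a]\cup[b,\pi]$ and on the side
$x=\pi$.
\item[(c)] As $z\to0$ in $S$, $H=O(|z|^{-1})$ and
$\nabla H=O(|z|^{-2})$. Both $H$ and $\nabla H$ are bounded on
$S\cap\{y\ge1\}$.
\item[(d)] For all $y>0$, $\int_0^\pi H(x+iy)\,dx=\pi^2/2$. Also
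$\int_a^bH(x)\,dx=(1-\sigma)\pi^2/2$.
\item[(e)] On $[a,b]$, $H$ is unimodal and at most $\pi\cos a$.
\end{enumerate}

\medskip\noindent
{\bf Proof.} If $y\ne0$, then $\sin^2z\notin[0,1]$, so the radicand in
(\ref{AH}) avoids $(-\infty,0]$. It is positive on $(a,b)$. Thus $A$ is
analytic off the real axis and across $(a,b)$, and
$$A(z+\pi)=A(z),\qquad A(\bar z)=A(\pi-\bar z)=\overline{A(z)}.$$
In particular $H$ is even in $y$, and (a) follows.

As $y\to\infty$, both $A-1$ and $A'$ are $O(e^{-2y})$, uniformly in
$x$. For small $z$ with $y>0$, we have
$A(z)=i\sqrt{\sigma^2-\sin^2z}/\sin z$. Hence $(\pi-z)A(z)$ is the sum
of $i\pi\sigma/z$ and a function that is analytic at the origin and
purely imaginary on the real axis. This proves (c), and shows that
\begin{equation}\label{pole}
H(z)=\pi\sigma\frac{y}{|z|^2}+O(y)\quad\mbox{as }z\to0,\ y>0.
\end{equation}

Now $H=(\pi-x)\Re A+y\Im A$. Near the points of $(0,a]\cup[b,\pi)$, the
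function $A$ is bounded and $\Re A\to0$. On the vertical sides of $S$,
it is real and positive. By periodicity, $(\pi-z)A(z)\to-i\sigma$ as
$z\to\pi$ from above. This gives the continuity and the zeros stated in
(b), and $H>0$ on the side $x=0$. Consider $H$ on the full strip
$0<x<\pi$ with the slits $(0,a]$ and $[b,\pi)$ removed. It is harmonic
there, and its lower limit is nonnegative at each boundary point, by
the above and (\ref{pole}). Also $H-(\pi-x)\to0$ as $|y|\to\infty$. The
minimum principle gives $H\ge0$.

For (d), note that $H(z)+H(\pi-\bar z)=\pi\Re A(z)$. By Cauchy's
theorem and periodicity, $\int_0^\pi A(x+iy)\,dx$ does not depend on
$y>0$, so it equals its limit $\pi$. This proves the first identity.
The second follows from the substitution $u=\cos x$:
$$\int_a^bA(x)\,dx=\int_{-\cos a}^{\cos a}
\frac{\sqrt{\cos^2a-u^2}}{1-u^2}\,du=\pi(1-\sigma).$$
Finally, $\pi-x$ and $A(x)^2$ are positive and concave on $(a,b)$, so
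$H$ is log-concave there. Since $A(x)\le\cos a$, we obtain
(e).\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 2.} Multiply all frequencies by $\pi/(a+b)$ and
all times by $(a+b)/\pi$. This leaves the statement unchanged, so we
may assume that $a+b=\pi$ and $\theta=a$. Suppose that
$\mathbb S(a,b)$ contains at most one white spectrum, and let $x_0$ be
as in Lemma~3. We have to show that
\begin{equation}\label{goal}
m\sigma\ge d-8\cos a.
\end{equation}

{\it Step 1: The ridge inequality.} The function $f(z)=E[e^{izT}]$ is
analytic for $y>0$. As $m<\infty$, both $f$ and its derivative $f'$ are
continuous for $y\ge0$. Define
$$M(y)=\log f(iy),\qquad v(z)=\log|f(z)|-M(y).$$
Let $E_y$ denote expectation after the law of $T$ is reweighted by
$e^{-yT}/f(iy)$. Then $M$ is convex and $M'(y)=-E_y[T]\le-d$. Since
$M'(0)=-m$,
\begin{equation}\label{Mpp}
\int_0^\infty M''(y)\,dy\le m-d.
\end{equation}
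The inequality $|f(x+iy)|\le f(iy)$ shows that $v\le0$, with equality
on the imaginary axis. Hence $v$ and $\nabla v$ vanish on that axis. By
continuity, $\nabla v=o(1)$ and $v=o(|z|)$ as $z\to0$. For $y>0$,
\begin{equation}\label{lap}
\Delta v=2\pi\sum_j\delta_{z_j}-M''(y),
\end{equation}
where the $\delta_{z_j}$ are unit masses at the zeros of $f$, counted
with multiplicity.

Let $d_0$ be the least point of the support of $T$. Since
$M(y)/y\to-d_0$ and $M$ is convex, $\epsilon(y)=E_y[T-d_0]$ tends to
zero as $y\to\infty$. We have $v=\log|k|$, where
$k=E_y[e^{ix(T-d_0)}]$. For $0\le x\le\pi$,
$$|k-1|\le\pi\epsilon(y),\qquad|\partial_yk|\le2\epsilon(y).$$
Thus, for large $Y$, the function $f$ has no zero on the segment $y=Y$,
$0\le x\le\pi$, and on this segment
\begin{equation}\label{top}
|v|+|\partial_yv|=O(\epsilon(Y)).
\end{equation}

{\it Step 2: The test function.} Fix such a $Y\ge1$, and let
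$0<\eta<1$. Let $Q$ be the rectangle $[0,\pi]\times[0,Y]$ with the
points $|z|<\varrho$ removed. Here $\varrho<\min(a,1)$ is so small that
$f$ has no zero in $S$ with $|z|\le\varrho$. Choose a smooth convex
function $\beta$ that vanishes on $(-\infty,0]$ and satisfies
$0\le\beta'\le1$ and $\beta(t)\ge t-\eta$. On $Q$, define
$$G(z)=\log\frac{\pi+Y+1}{|z-x_0|},\qquad w=\beta(H-\eta G),$$
with $w(x_0)=0$. The function $G$ is bounded below by a positive
constant. By Lemma~4(b), $w$ therefore vanishes near $x_0$, near
$[\varrho,a]\cup[b,\pi]$ and near the side $x=\pi$. It follows that $w$
is smooth on $Q$. Moreover,
$$0\le w\le H,\qquad
\Delta w=\beta''(H-\eta G)\,|\nabla(H-\eta G)|^2\ge0,$$
and $\partial_yw=0$ on the bottom edge.

{\it Step 3: Green's identity.} By Lemma~3 and Step~1, $f$ has no zero
on the part of $\partial Q$ that meets the support of $w$. So this
support contains finitely many zeros, all interior to $Q$, and $v$ is
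continuously differentiable up to that part of the boundary. As $M''$
is integrable, Green's identity applies. (One may first raise the
bottom edge slightly and then pass to the limit.) Write $\partial_n$
for the outward normal derivative. Using (\ref{lap}), $v\Delta w\le0$,
$w\le H$, Lemma~4(d) and (\ref{Mpp}), we get
\begin{equation}\label{green}
\begin{split}
\oint_{\partial Q}&(w\,\partial_nv-v\,\partial_nw)\\
&=2\pi\sum_{z_j\in Q}w(z_j)-\iint_Q(wM''+v\Delta w)\\
&\ge-\iint_QHM''\ \ge\ -\frac{\pi^2}2(m-d).
\end{split}
\end{equation}
The left side of $Q$ contributes nothing to the boundary integral,
since $v$ and $\nabla v$ vanish there. The right side contributes
nothing, since $w$ vanishes near it. On the circular arc, the integrand
is $o(1/\varrho)$ by Step~1 and Lemma~4(c), so this contribution tends
to zero with $\varrho$. By (\ref{top}) and Lemma~4(c), the top edge
contributes at most $C\epsilon(Y)$, where $C$ does not depend on $Y$ or
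$\eta$. On the bottom edge, $\partial_nw=0$ and
$\partial_nv=\Im(f'/f)-m$. Letting $\varrho\to0$ in (\ref{green}) gives
\begin{equation}\label{key}
m\int_a^bw\,dx\le\frac{\pi^2}2(m-d)
+\int_a^bw\,\Im\frac{f'}f\,dx+C\epsilon(Y).
\end{equation}

{\it Step 4: The winding term.} On each side of $x_0$, Lemma~3 gives
$\Im(f'/f)=\psi'$, where $\psi$ differs from an argument of $f$ by a
constant and $|\psi|\le\pi$. Since $w$ vanishes near $a$, $x_0$ and
$b$, integration by parts yields
$$\int_a^bw\,\Im\frac{f'}f\,dx\le\pi\int_a^b|\partial_xw|\,dx.$$
Let $K=\pi\cos a$. By Lemma~4(e), we can write
$w=\beta(H-\min\{\eta G,K\})$ on $[a,b]$. Both $H$ and
$\min\{\eta G,K\}$ are unimodal with values in $[0,K]$, so each has
total variation at most $2K$. As $0\le\beta'\le1$, the total variation
of $w$ is at most $4K$. The last integral in (\ref{key}) is therefore
at most $4\pi^2\cos a$.

Let $\eta\to0$, so that $w\to H$ boundedly on
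$[a,b]\setminus\{x_0\}$, and then let $Y\to\infty$. By Lemma~4(d),
(\ref{key}) becomes
$$\frac{\pi^2}2(1-\sigma)m\le\frac{\pi^2}2(m-d)+4\pi^2\cos a,$$
which is (\ref{goal}).\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 3.} In this proof, let
$$h=\frac{2\pi}{a+b},\qquad s_n=(n+\tfrac12)h,\qquad N=\lceil d/h\rceil.$$
Then $a<\pi/h$, $ah=2\theta$ and $2\pi/h-a=b$.

{\it Step 1: A distribution obtained from the sphere.} Let $u$ and
$\omega$ denote colatitude and longitude on the unit sphere. Put
$\epsilon=\pi^{2/3}/(\pi^{2/3}+N^{2/3})$, and let
$$\chi(u)=\sin\frac{\pi(\theta-u)}{\epsilon\theta}
\quad\mbox{for }(1-\epsilon)\theta\le u\le\theta,$$
with $\chi(u)=0$ otherwise. Define
$$\Psi(u,\omega)=c_0\,\frac{\chi(u)}{\sqrt{\sin u}}\,\cos N\omega,$$
where $c_0$ is chosen so that $\|\Psi\|=1$ in $L^2$ of the surface
measure. Let $p_n$ be the squared norm of the projection of $\Psi$ on
the spherical harmonics of degree $n$. Then $p_n\ge0$ and
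$\sum_np_n=1$. A harmonic of degree $n$ involves only azimuthal orders
up to $n$, so $p_n=0$ for $n<N$. Hence the distribution $F_0$ with mass
$p_n$ at $s_n$ is supported on $[d,\infty)$. Denote its characteristic
function by $f_0$ and its mean by $m_0$.

{\it Step 2: The function $f_0$ is real on $[a,b]$.} Let
$\gamma=\gamma(\xi,\xi')$ be the angle between two points of the
sphere, and let $P_n$ be the Legendre polynomial. The addition theorem
gives
$$p_n=\frac{2n+1}{4\pi}\iint\Psi(\xi)\Psi(\xi')P_n(\cos\gamma)\,d\xi\,d\xi'.$$
Only pairs with $0<\gamma\le2\theta<\pi$ contribute. By the
Mehler--Dirichlet formula \cite[Chapter~XV]{WW},
$$P_n(\cos\gamma)=\int_0^\gamma\cos\{(n+\tfrac12)x\}\,
\frac{\sqrt2\,dx}{\pi\sqrt{\cos x-\cos\gamma}}.$$
The case $n=0$ shows that the positive measure in this formula has mass
at most $1/\cos\theta$ when $\gamma\le2\theta$. Substitute $x=h\lambda$
and integrate over $\xi$ and $\xi'$. We obtain
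$$p_n=s_n\int\cos(s_n\lambda)\,\kappa(d\lambda),\qquad n\ge0,$$
where $\kappa$ is a finite signed measure on $[0,2\theta/h]=[0,a]$ that
does not depend on $n$. Lemma~2 now shows that
\begin{equation}\label{real}
\Im f_0(\lambda)=\sum_{n\ge0}p_n\sin(\lambda s_n)=0,\qquad a\le\lambda\le b.
\end{equation}

{\it Step 3: The mean of $F_0$.} The function $\Psi$ is Lipschitz, so
$\sum_nn(n+1)p_n=\|\nabla\Psi\|^2$. The Cauchy--Schwarz inequality and
an integration by parts give
\begin{equation*}
\begin{split}
\frac{m_0^2}{h^2}&\le\sum_n(n+\tfrac12)^2p_n=\|\nabla\Psi\|^2+\tfrac14\\
&=\frac{\int\bigl\{\chi'^2+(N^2-\frac14)\chi^2/\sin^2u\bigr\}\,du}{\int\chi^2\,du}\\
&\le\frac{\pi^2}{\epsilon^2\theta^2}+\frac{N^2}{\sin^2\{(1-\epsilon)\theta\}}.
\end{split}
\end{equation*}
Since $\theta\ge\sin\theta$ and
$\sin\{(1-\epsilon)\theta\}\ge(1-\epsilon)\sin\theta$, it follows that
$$\frac{m_0^2\sin^2\theta}{h^2}\le\frac{\pi^2}{\epsilon^2}
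+\frac{N^2}{(1-\epsilon)^2}=(\pi^{2/3}+N^{2/3})^3.$$
Now $(Nh)^{2/3}\le(d+h)^{2/3}\le d^{2/3}+h^{2/3}$. Therefore
$$(m_0\sin\theta)^{2/3}\le d^{2/3}
+\frac{(1+\pi^{2/3})(2\pi)^{2/3}}{(a+b)^{2/3}}.$$
The numerator of the last fraction is less than $10.8$, so $m_0$
satisfies (\ref{up}) with strict inequality.

{\it Step 4: Perturbation.} Let $F_1$ be the distribution of Theorem~1,
and let $F=(1-\eta)F_0+\eta F_1$. For small $\eta>0$, the mean of $F$
still satisfies (\ref{up}). By (\ref{mimic}) and (\ref{real}), the
characteristic function $f$ of $F$ satisfies
$$\Im f(\lambda)=\eta c\,\sin\frac{\pi\lambda}{4b},\qquad a\le\lambda\le b.$$
Thus $\Im f$ and $\Im f'$ have positive minima on $[a,b]$. Finally,
condition $F$ on $T\le D$. This leaves finitely many possible spacings,
all at least $d$, and does not increase the mean. As $F$ has finite
mean, the resulting changes in $f$ and $f'$ tend to zero uniformly as
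$D\to\infty$. For large $D$, Lemma~1 shows that the scheme is
alias-free for $\mathbb S(a,b)$.\hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem 4.} The inequalities (\ref{main}) follow from
Theorems~2 and~3. They imply that
$$\lim_{a\to\infty}m^*(a,qa)=\frac{d}{\sin\{\pi/(1+q)\}}.$$
This limit is strictly increasing in $q>1$ and equals $\bar m$ at
$q=q_0$, which gives the remaining assertions.\hfill$\Box$

\end{document}
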